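\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}

\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title[Kronecker products of tensors and Paulsen's constant]
{On the spectral norm of a Kronecker product of tensors and Paulsen's constant of Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
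\subjclass[2010]{15A60, 15A69, 46L07, 47A20, 47L25, 81P40}
\keywords{Spectral norm of 3-tensors, nuclear norm, Kronecker product, multiplicativity,
minimal and maximal operator spaces, geometric measure of entanglement.}

\begin{abstract}
The spectral norm of complex $3$-tensors is not multiplicative under the Kronecker product.
We prove that if one of the two tensors has a side of length $l$, then multiplicativity fails by a
factor of at most $(l+1)/(2\sqrt l)$. This constant is best possible exactly when $l$ is odd, and
we describe the extremal tensors. For even $l$ it is within a factor $1+1/(2l^2)$ of the best one.
It follows that Paulsen's constant, which compares the minimal and the maximal operator space
structures of a normed space, equals $(l+1)/2$ for a Hilbert space of odd dimension $l$, and
$(l+1)/2+O(1/l)$ in every dimension. The earlier upper bound was $l/\sqrt2$. We also obtain sharp
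inequalities for normal dilations, the nuclear norm, the geometric measure of entanglement and the
maximal output norm of quantum channels.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $\be_1,\ldots,\be_l$ be the standard basis of $\C^l$, and put $[l]=\{1,\ldots,l\}$. We use
$\|\cdot\|$ for the Euclidean and the operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\preceq$ for the usual order on selfadjoint operators. Given a tuple $A=(A_1,\ldots,A_l)$ of
matrices, or of bounded operators on a Hilbert space, set
\begin{equation*}
A(\y)=\sum_{j=1}^l y_jA_j\quad (\y\in\C^l),\qquad \|A\|_\sigma=\max_{\|\y\|=1}\|A(\y)\|.
\end{equation*}
A tensor $\cS\in\C^l\otimes\C^m\otimes\C^n$ is the same thing as the tuple $A$ of its $l$ slices
$A_j\in\C^{m\times n}$, and its spectral norm is $\|\cS\|_\sigma=\|A\|_\sigma$. This norm does not
change if the three factors are permuted. Its dual is the nuclear norm $\|\cdot\|_*$ \cite{FL18}.
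If $\cT\in\C^{l'}\otimes\C^{m'}\otimes\C^{n'}$ has slices $B_1,\ldots,B_{l'}$, then the
\emph{Kronecker product}
$\cS\boxtimes\cT\in\C^{ll'}\otimes\C^{mm'}\otimes\C^{nn'}$ is the tensor with slices $A_i\otimes B_j$.

Friedland and Li \cite{FLi23} showed that a tensor with two slices is almost as tractable as a
matrix: over the reals its spectral norm is a numerical radius, and hence the value of a
semidefinite program. One of their motivations is that the spectral norm measures the entanglement
of a state shared by three parties. If the parties share two states $\cS$ and $\cT$, their joint
state is $\cS\boxtimes\cT$. So one would like to know what remains of the matrix identity
$\|A\otimes B\|=\|A\|\|B\|$. Testing on product vectors gives
$\|\cS\boxtimes\cT\|_\sigma\ge\|\cS\|_\sigma\|\cT\|_\sigma$. Equality was conjectured, in the
language of quantum channels, by Amosov, Holevo and Werner \cite{AHW00}, and disproved by Werner and
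Holevo \cite{WH02}.

Our purpose is to find how large the failure can be when $\cS$ has $l$ slices. Define
\begin{equation}\label{defcl}
c_l=\sup\frac{\|\cS\boxtimes\cT\|_\sigma}{\|\cS\|_\sigma\|\cT\|_\sigma},
\end{equation}
where $\cS$ and $\cT$ are nonzero complex tensors as above, and the five dimensions
$m,n,l',m',n'$ are arbitrary. The triangle inequality gives $c_l\le\sqrt l$. The device of writing a
contraction as a mean of two unitaries, on which the description of the dual numerical radius in
\cite{FLi23} rests, gives $c_2=1$. Grouping the slices in pairs then gives
$c_l\le\sqrt{\lceil l/2\rceil}$.

The main result of this paper is the following:
\begin{equation}\label{clodd}
c_l=\frac{l+1}{2\sqrt l}\qquad\text{for odd } l,
\end{equation}
\begin{equation}\label{cleven}
\frac{\sqrt{l+2}}{2}\le c_l<\frac{l+1}{2\sqrt l}\qquad\text{for even } l.
\end{equation}
(See Theorem \ref{thm:cl}.) The ratio of the two bounds in \eqref{cleven} is less than
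$1+1/(2l^2)$. We do not find the exact value for even $l\ge4$. Theorem \ref{thm:rigid} shows that
for $l=2k+1\ge3$ there is essentially one extremal tensor, namely the exterior multiplication
$\C^l\times\Lambda^k\C^l\to\Lambda^{k+1}\C^l$. For $l=3$ this is the example of \cite{WH02}. Thus
no channel with a qutrit input, a qutrit output or three Kraus operators violates the
multiplicativity of the maximal output operator norm by more than the Werner--Holevo channel does.

The same results answer a question on operator spaces. A normed space $V$ has a minimal and a
maximal operator space structure. Paulsen \cite{Pau92} introduced the constant $\alpha(V)$, the
completely bounded norm of the identity map from the first to the second. It is the supremum of the
completely bounded norms of the contractive maps from $V$ to operators on a Hilbert space. For the
Hilbert space $\ell_2^l=\C^l$ it reads
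\begin{equation}\label{defalpha}
\alpha(\ell_2^l)=\sup\Big\{\Big\|\sum_{j=1}^lA_j\otimes B_j\Big\|:\ \|A\|_\sigma\le1,\ \|B\|_\sigma\le1\Big\}.
\end{equation}
Paulsen obtained a lower bound of order $l/2$ from the anticommutation relations, and the upper
bound $l/\sqrt2$ for $l\ge2$. See also \cite[Chapter 14]{Pau02} and \cite[Chapter 3]{Pis03}. As far
as we know, neither the value for any $l\ge3$ nor the limit of $\alpha(\ell_2^l)/l$ had been found.
We prove in Theorem \ref{thm:alpha} that
\begin{equation}\label{alphares}
\begin{gathered}
\alpha(\ell_2^l)=\frac{l+1}{2}\quad\text{for odd } l,\\
\frac{\sqrt{l(l+2)}}{2}\le\alpha(\ell_2^l)<\frac{l+1}{2}\quad\text{for even } l.
\end{gathered}
\end{equation}

The lower bounds in \eqref{clodd}, \eqref{cleven} and \eqref{alphares} are not new. The exterior
algebra is used in this way in \cite{Pau92,HI95}, and antisymmetric tensors are a standard source of
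nonadditivity \cite{WH02,GHP10,ZCH10}. Our contribution consists of the upper bounds and the
analysis of equality. For the exterior algebra itself, the upper bound amounts to Yang's bound on
pair correlations of fermions \cite{Yan62}. We show that it holds with no algebraic relation among
the slices. The proof begins with a fourth moment computation for random unimodular coefficients, a
tool familiar from Haagerup's proof of the noncommutative Grothendieck inequality \cite{Haa85}. It
produces two operator inequalities. Neither of them suffices, but their right-hand sides commute, and
a weighted harmonic mean of the two gives the sharp constant.

The positive results on multiplicativity and additivity that are closest to ours concern a side of
length two. We mention the theorem of King and Koldan \cite{KK06} on Schatten norms of qubit maps,
and the recent papers \cite{TZBW26,SA26} on the von Neumann entropy of channels with a qubit input.

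\section{Weighted sums of Kronecker products}\label{sec:prelim}
\subsection{A reduction}\label{subsec:red}
We call $\bs=(s_1,\ldots,s_l)$ a \emph{weight} if $s_j\ge0$ and $\sum_js_j^2=1$. Throughout the paper
\begin{equation}\label{defkg}
\kappa=\frac{l+1}{2},\qquad \gamma=\frac{\kappa}{\sqrt l}=\frac{l+1}{2\sqrt l}.
\end{equation}

\begin{lemma}\label{lem:red}
The constant $c_l$ is the supremum of $\|\sum_{j=1}^ls_jA_j\otimes B_j\|$ over all weights $\bs$ and
all $l$-tuples $A,B$ of square matrices with $\|A\|_\sigma\le1$ and $\|B\|_\sigma\le1$.
\end{lemma}
\begin{proof}
Such a sum is a combination of the slices of a Kronecker product, with a unit vector of
coefficients. So the supremum is at most $c_l$.

Conversely, let $\cS,\cT$ have slices $A_i,B_j$ and spectral norm one. Appending zero rows, columns
and slices, we may suppose that all slices are square and that $l'\ge l$. There is
$G=[g_{ij}]\in\C^{l\times l'}$ with $\|G\|_F=1$ and
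$\|\cS\boxtimes\cT\|_\sigma=\|\sum g_{ij}A_i\otimes B_j\|$. Take a singular value decomposition
$G=\sum_{j=1}^ls_j\bu_j\bv_j^\top$. Then $\bs$ is a weight, and
\begin{equation}\label{svd}
\sum_{i,j}g_{ij}A_i\otimes B_j=\sum_{j=1}^ls_jA(\bu_j)\otimes B(\bv_j).
\end{equation}
Both systems $(\bu_j)$ and $(\bv_j)$ are orthonormal. Hence the tuples $(A(\bu_j))$ and $(B(\bv_j))$
have spectral norm at most one.
\end{proof}

\subsection{Two slices}\label{subsec:two}
The next lemma uses a known argument; compare \cite{Pau92} and \cite[Section 3]{FLi23}.

\begin{lemma}\label{lem:two}
$c_1=c_2=1$.
\end{lemma}
\begin{proof}
Only $c_2\le1$ needs a proof. Let $\|B\|_\sigma\le1$. We claim that
$\|s_1A_1\otimes B_1+s_2A_2\otimes B_2\|\le1$ for all square contractions $A_1,A_2$. The left-hand
side is convex in each $A_j$, and a square contraction is a mean of two unitary matrices. So we may
take $A_1,A_2$ unitary. Multiply the sum by $A_1^*\otimes I$ and diagonalize $A_1^*A_2$. The result
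is a direct sum of matrices $s_1B_1+s_2\omega B_2$ with $|\omega|=1$, and each of these is a
contraction.
\end{proof}

\subsection{The exterior tensor}\label{subsec:ext}
Let $k=\lfloor l/2\rfloor$ and $\Lambda^k=\Lambda^k\C^l$. The wedge products $\be_J$, where
$J\subset[l]$ and $|J|=k$, form an orthonormal basis of $\Lambda^k$. Denote by $\cE_l$ the tensor
whose slices are the matrices, in these bases, of
\begin{equation*}
E_j:\Lambda^k\to\Lambda^{k+1},\qquad E_j\bv=\be_j\wedge\bv,\qquad j\in[l].
\end{equation*}
For a unitary $U\in\C^{l\times l}$ we have
\begin{equation}\label{covE}
E(U\y)=(\Lambda^{k+1}U)\,E(\y)\,(\Lambda^kU)^*.
\end{equation}

\begin{lemma}\label{lem:ext}
We have $\|\cE_l\|_\sigma=1$, $\sum_jE_j^*E_j=(l-k)I$, and
\begin{equation*}
\Big\|\sum_{j=1}^lE_j\otimes E_j\Big\|\ge\sqrt{(k+1)(l-k)}=
\begin{cases}(l+1)/2&\text{if $l$ is odd},\\ \sqrt{l(l+2)}/2&\text{if $l$ is even}.\end{cases}
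\end{equation*}
\end{lemma}
\begin{proof}
The map $E_j$ sends $\be_J$ to $\pm\be_{J\cup\{j\}}$ if $j\notin J$, and to $0$ otherwise. This gives
the formula for $\sum_jE_j^*E_j$, and also $\|E_1\|=1$. By \eqref{covE}, $\|E(\y)\|=1$ for every unit
vector $\y$. The signs cancel in $E_j\otimes E_j$, so
\begin{equation*}
\Big(\sum_jE_j\otimes E_j\Big)\sum_{|J|=k}\be_J\otimes\be_J=(k+1)\sum_{|K|=k+1}\be_K\otimes\be_K .
\end{equation*}
Compare the norms of the two vectors, using $\binom{l}{k+1}/\binom lk=(l-k)/(k+1)$.
\end{proof}

\section{The upper bound}\label{sec:upper}
We work in a setting that is closed under limits. Let $A$ and $B$ be $l$-tuples of bounded
operators on the same complex Hilbert space $\cH$. We say that the pair $(A,B)$ is
\emph{admissible} if $\|A\|_\sigma\le1$, $\|B\|_\sigma\le1$, and every $A_i$ commutes with every
$B_j$ and $B_j^*$. The matrices of Lemma \ref{lem:red} yield the admissible pair
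$(A_i\otimes I)$, $(I\otimes B_j)$. For an admissible pair and a weight $\bs$ put
\begin{equation}\label{defXNW}
X=\sum_{j=1}^ls_jA_jB_j,\qquad N=\sum_{j=1}^lA_j^*A_j,\qquad W=\sum_{j=1}^ls_j^2B_j^*B_j .
\end{equation}
All $A_j$ and $B_j$ are contractions. Hence $0\preceq N\preceq lI$ and $0\preceq W\preceq I$.
Moreover, $N$ and $W$ commute.

Let $Q_j=s_jB_j$. Write $\E$ for the average over $\z=(z_1,\ldots,z_l)$, where the $z_j$ are
independent and uniformly distributed on the unit circle. Define
\begin{equation}\label{defDG}
\begin{aligned}
D&=\sum_{j=1}^lQ_j^*(I-A_j^*A_j)Q_j,\\
G_1&=\E\,Q(\bar\z)^*\big(lI-A(\z)^*A(\z)\big)Q(\bar\z),\\
G_2&=\E\,A(\z)^*\big(I-Q(\bar\z)^*Q(\bar\z)\big)A(\z).
\end{aligned}
\end{equation}
These three operators are positive semidefinite, because $\|A_j\|\le1$, $\|A(\z)\|\le\sqrt l$ and
$\|Q(\bar\z)\|\le1$.

\begin{lemma}\label{lem:two-ineq}
Let $F_1=((l+1)I-N)W$ and $F_2=W+N(I-W)$. Then
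\begin{equation}\label{ident}
F_1-X^*X=G_1+D,\qquad F_2-X^*X=G_2+D.
\end{equation}
In particular, $X^*X\preceq F_1$ and $X^*X\preceq F_2$.
\end{lemma}
\begin{proof}
Consider
\begin{equation*}
Y(\z)=A(\z)Q(\bar\z)=Q(\bar\z)A(\z)=X+\sum_{i\ne j}z_i\bar z_jA_iQ_j .
\end{equation*}
The function $1$ and the functions $z_i\bar z_j$, $i\ne j$, are orthonormal. Therefore
\begin{equation*}
\E\,Y(\z)^*Y(\z)=X^*X+\sum_{i\ne j}A_i^*A_i\,Q_j^*Q_j=X^*X+NW-W+D,
\end{equation*}
where we used $\sum_jA_j^*A_jQ_j^*Q_j=W-D$. Also $\E\,Q(\bar\z)^*Q(\bar\z)=W$ and
$\E\,A(\z)^*A(\z)=N$. Thus $G_1=lW-\E\,Y^*Y$ and $G_2=N-\E\,Y^*Y$. Substitution gives \eqref{ident}.
\end{proof}

The norms of $F_1$ and $F_2$ can be as large as $l$, whereas $\gamma^2$ is close to $l/4$. However,
the two operators are large on different parts of the joint spectrum of $N$ and $W$. To use this,
consider for $l\ge 2$ and $a,b\ge0$ the weighted harmonic mean
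\begin{equation}\label{defh}
h(a,b)=\frac{2l\,ab}{(l+1)a+(l-1)b},\qquad h(0,0)=0 .
\end{equation}
For positive $a,b$ we have $h(a,b)^{-1}=\theta a^{-1}+(1-\theta)b^{-1}$, where $\theta=(l-1)/(2l)$.
The function $h$ is continuous and nondecreasing in each variable. It is strictly increasing in $a$
when $b>0$.

\begin{lemma}\label{lem:scalar}
Let $l\ge3$, $0\le\nu\le l$ and $0\le w\le1$. Put $f_1=(l+1-\nu)w$ and $f_2=w+\nu(1-w)$. Then
$h(f_1,f_2)\le\gamma^2$. If equality holds, then either $\nu=0$ or $(\nu,w)=(\kappa,\kappa/l)$.
\end{lemma}
\begin{proof}
Note that $f_2=1+(\nu-1)(1-w)$. Suppose first that $\nu\le1$. Then $f_2\le1$ and $f_1\le l+1-\nu$, so
\begin{equation*}
h(f_1,f_2)\le h(l+1,1)=\frac{2(l+1)}{l+3}=\gamma^2-\frac{(l+1)(l-1)(l-3)}{4l(l+3)}\le\gamma^2 .
\end{equation*}
The first inequality is strict if $\nu>0$.

Suppose now that $\nu\ge1$, and let $t=\sqrt{(\nu-1)(1-w)}$. The Cauchy--Schwarz inequality gives
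\begin{equation}\label{CS}
\sqrt{f_1}+t=\sqrt{l+1-\nu}\,\sqrt w+\sqrt{\nu-1}\,\sqrt{1-w}\le\sqrt l .
\end{equation}
Put $u=\sqrt l-t\in[0,\sqrt l]$. Then $f_1\le u^2$. As $l+1=2\sqrt l\,\gamma$, we also have
$f_2=1+t^2=u^2+2\sqrt l\,(\gamma-u)$. Consequently
\begin{equation*}
\begin{aligned}
\gamma^2\big((l+1)u^2&+(l-1)f_2\big)-2l\,u^2f_2\\
&=2\sqrt l\,(\gamma-u)\big(\sqrt l\,u^2(u+\gamma)-2lu^2+(l-1)\gamma^2\big)\\
&=2\sqrt l\,(\gamma-u)^2\big((l-1)(u+\gamma)-\sqrt l\,u^2\big).
\end{aligned}
\end{equation*}
The last factor is concave in $u$. It is positive at $u=0$, and at $u=\sqrt l$ it equals
$(l^2-2l-1)/(2\sqrt l)>0$. So it is positive on $[0,\sqrt l]$, and
$h(f_1,f_2)\le h(u^2,f_2)\le\gamma^2$.

Since $f_2\ge1$, equality requires $f_1=u^2=\gamma^2$. Then \eqref{CS} is an equality, which means
that $l+1-\nu=lw$. Hence $lw^2=\gamma^2$, that is, $w=\kappa/l$ and $\nu=\kappa$.
\end{proof}

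\begin{theorem}\label{thm:upper}
Let $l\ge3$. For every admissible pair $(A,B)$ and every weight $\bs$,
\begin{equation}\label{chain}
X^*X\preceq h(F_1,F_2)\preceq\gamma^2I .
\end{equation}
In particular,
\begin{equation*}
\Big\|\sum_{j=1}^ls_jA_jB_j\Big\|\le\frac{l+1}{2\sqrt l}.
\end{equation*}
\end{theorem}
\begin{proof}
The operator $h(F_1,F_2)$ is defined by the continuous functional calculus of the commuting pair
$N,W$, whose joint spectrum lies in $[0,l]\times[0,1]$. So the second inequality in \eqref{chain}
follows from Lemma \ref{lem:scalar}.

The first one is the monotonicity of the parallel sum \cite{AD69}. Indeed, let $\delta>0$. Inversion
reverses the order of positive invertible operators. Hence Lemma \ref{lem:two-ineq} gives
$(X^*X+\delta I)^{-1}\succeq(F_i+\delta I)^{-1}$ for $i=1,2$, and therefore
\begin{equation*}
\begin{aligned}
(X^*X+\delta I)^{-1}&\succeq\theta(F_1+\delta I)^{-1}+(1-\theta)(F_2+\delta I)^{-1}\\
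&=h(F_1+\delta I,F_2+\delta I)^{-1}.
\end{aligned}
\end{equation*}
Invert once more and let $\delta\to0$.
\end{proof}

\section{The case of equality}\label{sec:equality}
\subsection{Extremal vectors}\label{subsec:vectors}
We show that equality in Theorem \ref{thm:upper} forces a cubic form of the anticommutation
relations. Spaces of operators that satisfy these relations were classified by Neal and Russo
\cite{NR03}. We prove directly the two consequences that we need.

\begin{lemma}\label{lem:extremal}
Let $l\ge3$, let $(A,B)$ be admissible, and let $\bs$ be a weight. Suppose that $\|X\xi\|=\gamma$
for a unit vector $\xi\in\cH$, and put $\eta=\gamma^{-1}X\xi$. Then for all $i,j,p\in[l]$:
\begin{enumerate}[{\rm (a)}]
\item $N\xi=\kappa\xi$ and $s_j=1/\sqrt l$.
\item $A_j^*\eta=B_j\xi$ and $B_j^*\eta=A_j\xi$.
\item $(A_iA_p^*A_j+A_jA_p^*A_i)\xi=(\delta_{ip}A_j+\delta_{jp}A_i)\xi$.
\end{enumerate}
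\end{lemma}
\begin{proof}
By \eqref{chain}, $X^*X\xi=\gamma^2\xi$ and $h(F_1,F_2)\xi=\gamma^2\xi$. Lemma \ref{lem:scalar} shows
that the joint spectral measure of $(N,W)$ in the state $\xi$ is carried by the point
$(\kappa,\kappa/l)$ and the line $\nu=0$. Now $\ker N=\bigcap_j\ker A_j\subseteq\ker X$, and $\xi$
lies in the range of $X^*$. So $\xi\perp\ker N$, and the line carries no mass. Hence
\begin{equation*}
N\xi=\kappa\xi,\qquad W\xi=\frac{\kappa}{l}\,\xi,\qquad F_1\xi=\gamma^2\xi=X^*X\xi .
\end{equation*}
By \eqref{ident}, $\langle D\xi,\xi\rangle=\langle G_1\xi,\xi\rangle=0$. The terms in \eqref{defDG}
are positive semidefinite and depend continuously on $\z$. Thus for all $j$ and all $\z$ with
unimodular coordinates,
\begin{equation}\label{vanish}
(I-A_j^*A_j)Q_j\xi=0,\qquad \big(lI-A(\z)^*A(\z)\big)Q(\bar\z)\xi=0 .
\end{equation}
The Fourier coefficient of $\bar z_j$ in the second equation gives
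\begin{equation*}
lQ_j\xi=A_j^*X\xi+(N-A_j^*A_j)Q_j\xi=\gamma A_j^*\eta+(\kappa-1)Q_j\xi .
\end{equation*}
As $l+1-\kappa=\kappa=\sqrt l\,\gamma$, this says that
\begin{equation}\label{transfer}
A_j^*\eta=\sqrt l\,s_jB_j\xi .
\end{equation}

Write $A^*=(A_1^*,\ldots,A_l^*)$. The pairs $(B,A)$, $(A^*,B^*)$ and $(B^*,A^*)$ are admissible as
well. The first has the same operator $X$. The other two have the operator $X^*$, and
$X^*\eta=\gamma\xi$. So \eqref{vanish} and \eqref{transfer} apply to all three pairs, with $\xi$ and
$\eta$ interchanged for the last two.

For $(B^*,A^*)$, equation \eqref{transfer} reads $B_j\xi=\sqrt l\,s_jA_j^*\eta$. Hence $ls_j^2=1$
for every $j$ in the set $J=\{j:B_j\xi\ne0\}$. Since $X\xi=\sum_{j\in J}s_jA_jB_j\xi$, Theorem
\ref{thm:upper}, applied to the uniform weight on $J$, gives $\gamma\le\gamma\sqrt{|J|/l}$. Thus
$J=[l]$, and (a) is proved. Part (b) is \eqref{transfer} for the pairs $(A,B)$ and $(B,A)$.

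For $(A^*,B^*)$, the first equation in \eqref{vanish} gives $(I-A_1A_1^*)B_1^*\eta=0$. By (b) this
means that $A_1A_1^*A_1\xi=A_1\xi$. Let $\bu_1,\ldots,\bu_l$ be an orthonormal basis of $\C^l$. The
tuples $(A(\bu_j))$ and $(B(\bar\bu_j))$ form an admissible pair. It has the same operator $X$,
because the weight is uniform. So the last equation holds with $A(\bu_1)$ in place of $A_1$. By
homogeneity,
\begin{equation*}
A(\y)A(\y)^*A(\y)\xi=\|\y\|^2A(\y)\xi\qquad\text{for all }\y\in\C^l .
\end{equation*}
Comparing the coefficients of $y_i\bar y_py_j$ gives (c).
\end{proof}

\begin{lemma}\label{lem:odd}
Under the assumptions of Lemma \ref{lem:extremal}, $l$ is odd.
\end{lemma}
\begin{proof}
Let $\cM$ be the closure of the set of vectors $Z\xi$, where $Z$ runs over the unital $*$-algebra
generated by $B_1,\ldots,B_l$. This algebra commutes with all $A_i$ and $A_i^*$. Hence $N=\kappa I$
on $\cM$, and the relations in Lemma \ref{lem:extremal}(c) hold on all of $\cM$. By Lemma
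\ref{lem:extremal}(b),
\begin{equation*}
A_i^*A_j\xi=A_i^*B_j^*\eta=B_j^*B_i\xi\in\cM .
\end{equation*}
So $\cM$ is invariant under all the operators $A_i^*A_j$.

Let $P_j$ be the restriction of $A_j^*A_j$ to $\cM$. Relation (c) with $i=p=j$ shows that $P_j$ is an
orthogonal projection. Take next $i=p\ne j$ and multiply (c) on the left by $A_j^*$. We get
\begin{equation*}
P_jP_i=P_j-(A_i^*A_j)^*(A_i^*A_j)\qquad\text{on }\cM .
\end{equation*}
The right-hand side is selfadjoint, so $P_i$ and $P_j$ commute. Thus $\kappa I=\sum_jP_j$ is a sum of
commuting projections on a nonzero space. Therefore $\kappa=(l+1)/2$ is an integer.
\end{proof}

\begin{theorem}\label{thm:cl}
The constant $c_l$ satisfies \eqref{clodd} and \eqref{cleven}.
\end{theorem}
\begin{proof}
For $l\le2$ use Lemma \ref{lem:two}. Let $l\ge3$. The lower bounds follow from Lemma \ref{lem:ext},
since $\|\cE_l\boxtimes\cE_l\|_\sigma\ge l^{-1/2}\|\sum_jE_j\otimes E_j\|$. Lemma \ref{lem:red} and
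Theorem \ref{thm:upper} give $c_l\le\gamma$.

It remains to show that $c_l=\gamma$ only for odd $l$. If $c_l=\gamma$, there are admissible pairs
$(A^{(r)},B^{(r)})$ on spaces $\cH_r$, weights $\bs^{(r)}$ and unit vectors $\xi_r\in\cH_r$ such that
$\|X^{(r)}\xi_r\|\to\gamma$. Fix a free ultrafilter on the positive integers, and let $\cH$ be the
ultraproduct of the Hilbert spaces $\cH_r$. The sequences $(A_j^{(r)})_r$ and $(B_j^{(r)})_r$ define
an admissible pair on $\cH$. The limit of $\bs^{(r)}$ along the ultrafilter is a weight. The sequence
$(\xi_r)$ defines a unit vector $\xi$ with $\|X\xi\|=\gamma$. By Lemma \ref{lem:odd}, $l$ is odd.
\end{proof}

\subsection{Extremal tensors}\label{subsec:tensors}
Let $\cS\in\C^l\otimes\C^m\otimes\C^n$ have slices $A_j$. We say that $\cS$ \emph{contains} $\cE_l$
if there are subspaces $V_0\subseteq\C^n$ and $V_1\subseteq\C^m$ with $A_jV_0\subseteq V_1$ and
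$A_j^*V_1\subseteq V_0$ for all $j$, and unitary identifications $V_0\cong\Lambda^k$,
$V_1\cong\Lambda^{k+1}$ that turn each $A_j|_{V_0}$ into $E_j$. In other words, $A_j=E_j\oplus A_j'$
in suitable orthonormal bases. By \eqref{covE}, this property does not depend on the orthonormal
basis of $\C^l$ used to form the slices.

\begin{theorem}\label{thm:rigid}
Let $l\ge3$, and let $\cS$ and $\cT$ be tensors with $l$ slices and spectral norm one. The following
are equivalent:
\begin{enumerate}[{\rm (a)}]
\item $\|\cS\boxtimes\cT\|_\sigma=(l+1)/(2\sqrt l)$.
\item $l$ is odd, and both $\cS$ and $\cT$ contain $\cE_l$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(b)\Rightarrow(a)$. The matrix $\sum_jE_j\otimes E_j$ is a direct summand of $\sum_jA_j\otimes B_j$.
Apply Lemma \ref{lem:ext} and Theorem \ref{thm:cl}.

$(a)\Rightarrow(b)$. Zero rows and columns do not affect (b), since $V_0$ and $V_1$ lie in the spans
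of the ranges of the $A_j^*$ and of the $A_j$. So we may take all slices square. By \eqref{svd},
after unitary changes of basis in $\C^l$, there are a weight $\bs$ and a unit vector $\xi$ with
$\|(\sum_js_jA_j\otimes B_j)\xi\|=\gamma$. Lemma \ref{lem:odd} gives $l=2k+1$, so $\kappa=k+1=l-k$.
By symmetry it suffices to treat $\cS$.

Let $H_0$ be the smallest subspace of $\C^n$ such that $\xi\in H_0\otimes\C^{n'}$. Define $H_1$ in
the same way from the vector $\eta$ of Lemma \ref{lem:extremal}. By part (b) of that lemma,
\begin{equation*}
(A_j\otimes I)\xi=(I\otimes B_j^*)\eta,\qquad (A_j^*\otimes I)\eta=(I\otimes B_j)\xi .
\end{equation*}
Hence $A_jH_0\subseteq H_1$ and $A_j^*H_1\subseteq H_0$. From now on we view $A_j$ as a map from
$H_0$ to $H_1$. A matrix $Z$ with $(Z\otimes I)\xi=0$ vanishes on $H_0$. So parts (a) and (c) give
\begin{equation}\label{triple}
\sum_jA_j^*A_j=\kappa I,\qquad A_iA_p^*A_j+A_jA_p^*A_i=\delta_{ip}A_j+\delta_{jp}A_i .
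\end{equation}

Define linear maps $\rho_0,\rho_1$ from $\C^{l\times l}$ to the operators on $H_0,H_1$ by
\begin{equation*}
\rho_0(\x\y^*)=(\y^*\x)I-A(\y)^*A(\x),\qquad \rho_1(\x\y^*)=A(\x)A(\y)^* .
\end{equation*}
Both maps preserve adjoints. The second relation in \eqref{triple} and its adjoint say that for every
$M\in\C^{l\times l}$,
\begin{equation}\label{equiv}
\begin{aligned}
\rho_1(M)A(\x)-A(\x)\rho_0(M)&=A(M\x),\\
A(\y)^*\rho_1(M)-\rho_0(M)A(\y)^*&=A(M^*\y)^* .
\end{aligned}
\end{equation}
It follows that $[\rho_i(M),\rho_i(\x\y^*)]=\rho_i([M,\x\y^*])$ for $i=0,1$. Thus $\rho_0$ and
$\rho_1$ are representations of the Lie algebra $\mathfrak{gl}_l(\C)$. By \eqref{equiv}, the map
\begin{equation*}
\mu:\C^l\otimes H_0\to H_1,\qquad \mu(\x\otimes\bv)=A(\x)\bv,
\end{equation*}
is equivariant.

Each $A_j$ is a partial isometry, by \eqref{triple}. So all $\rho_i(\be_j\be_j^*)$ are projections,
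and the highest weights that occur in $\rho_0$ and $\rho_1$ have entries $0$ and $1$ only. Also
$\rho_0(I)=(l-\kappa)I=kI$. Hence an irreducible subrepresentation $V_0$ of $H_0$ is unitarily
equivalent to $\Lambda^k$. By Pieri's rule, $\C^l\otimes\Lambda^k$ is the sum of $\Lambda^{k+1}$ and
the irreducible representation of highest weight $(2,1,\ldots,1,0,\ldots,0)$. The latter does not
occur in $H_1$. By Schur's lemma there are $\lambda\ge0$ and an isometry
$\iota:\Lambda^{k+1}\to H_1$ such that $A_j\bv=\lambda\,\iota(\be_j\wedge\bv)$ for $\bv\in V_0$. The
first relation in \eqref{triple} and Lemma \ref{lem:ext} give $\lambda=1$. Finally,
$V_1=\iota(\Lambda^{k+1})$ is spanned by the vectors $A_i\bv$ with $\bv\in V_0$, and
$A_j^*A_i\bv\in V_0$ because $V_0$ is invariant under $\rho_0$. Hence $A_j^*V_1\subseteq V_0$.
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Paulsen's constant and normal dilations}\label{subsec:paulsen}

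\begin{theorem}\label{thm:alpha}
Paulsen's constant satisfies \eqref{alphares}. In particular,
$\alpha(\ell_2^l)=(l+1)/2+O(1/l)$.
\end{theorem}
\begin{proof}
Compression to finite dimensional subspaces shows that it is enough to use matrices in
\eqref{defalpha}. Lemma \ref{lem:red} with the uniform weight gives $\alpha(\ell_2^l)\le\sqrt l\,c_l$.
The upper bounds now follow from Theorem \ref{thm:cl}, and the lower bounds from Lemma
\ref{lem:ext}.
\end{proof}

We recall the extension and factorization theorem for completely bounded maps
\cite[Theorems 8.2 and 8.4]{Pau02}. If $\phi$ is a complete contraction from a subspace of a unital
$C^*$-algebra to the operators on $\cH$, then $\phi(\cdot)=R_1^*\pi(\cdot)R_2$, where $\pi$ is a
unital $*$-representation of the algebra and $R_1,R_2$ are contractions.

\begin{corollary}\label{cor:dilation}
Let $A$ be an $l$-tuple of operators on $\cH$ with $\|A\|_\sigma\le1$. There are commuting normal
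operators $Z_1,\ldots,Z_l$ on a Hilbert space $\mathcal K$ with $\sum_jZ_j^*Z_j=I$, and contractions
$R_1,R_2:\cH\to\mathcal K$, such that
\begin{equation*}
A_j=\frac{l+1}{2}\,R_1^*Z_jR_2,\qquad j\in[l].
\end{equation*}
For odd $l$ the factor $(l+1)/2$ cannot be decreased.
\end{corollary}
\begin{proof}
Let $\zeta_1,\ldots,\zeta_l$ be the coordinate functions in the $C^*$-algebra of continuous functions
on the unit sphere of $\C^l$. For matrices $B_j$ we have $\|\sum_j\zeta_j\otimes B_j\|=\|B\|_\sigma$.
By Theorem \ref{thm:alpha}, the map $\zeta_j\mapsto A_j/\kappa$ is a complete contraction. Factor it
as above and put $Z_j=\pi(\zeta_j)$. Conversely, such a representation with a factor $\kappa'$ gives
$\|\sum_jA_j\otimes B_j\|\le\kappa'\|B\|_\sigma$. For odd $l$ and $A=B=E$, Lemma \ref{lem:ext} yields
$\kappa'\ge\kappa$.
\end{proof}

\subsection{The nuclear norm}\label{subsec:nuclear}

\begin{theorem}\label{thm:nuclear}
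Let $\cS$ and $\cT$ be complex $3$-tensors, and let $\cS$ have a side of length $l$. Then
\begin{equation*}
\frac{2\sqrt l}{l+1}\,\|\cS\|_*\|\cT\|_*\le\|\cS\boxtimes\cT\|_*\le\|\cS\|_*\|\cT\|_* .
\end{equation*}
For odd $l$ the first inequality is an equality when $\cS=\cT=\cE_l$.
\end{theorem}
\begin{proof}
The second inequality follows by multiplying decompositions into tensors of rank one. For the first,
choose $\cS',\cT'$ of spectral norm one with $\langle\cS,\cS'\rangle=\|\cS\|_*$ and
$\langle\cT,\cT'\rangle=\|\cT\|_*$. Then
\begin{equation*}
\|\cS\|_*\|\cT\|_*=\langle\cS\boxtimes\cT,\cS'\boxtimes\cT'\rangle\le c_l\|\cS\boxtimes\cT\|_*
\le\gamma\|\cS\boxtimes\cT\|_* .
\end{equation*}

Suppose that a compact group acts unitarily on each of the three factors, and that the fixed tensors
are the multiples of $\cR\ne0$. Take a unit tensor of rank one whose inner product with $\cR$ is
$\|\cR\|_\sigma$. Its average over the group is $\|\cR\|_\sigma\|\cR\|_F^{-2}\cR$, and has nuclear
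norm at most one. Together with duality, this gives $\|\cR\|_*\|\cR\|_\sigma=\|\cR\|_F^2$. By
\eqref{covE} and Pieri's rule, the assumption holds for $\cR=\cE_l$ and the unitary group
$\mathrm U(l)$. Hence it also holds for $\cR=\cE_l\boxtimes\cE_l$ and
$\mathrm U(l)\times\mathrm U(l)$. For odd $l$ we obtain
$\|\cE_l\boxtimes\cE_l\|_*=\|\cE_l\|_F^4/\gamma=\|\cE_l\|_*^2/\gamma$.
\end{proof}

\subsection{Entanglement and quantum channels}\label{subsec:quantum}
The geometric measure of entanglement of a tripartite pure state $\cS$, $\|\cS\|_F=1$, is
$g(\cS)=-\log\|\cS\|_\sigma^2$. For a completely positive map $\Phi(\rho)=\sum_tK_t\rho K_t^*$, let
$\nu_\infty(\Phi)$ be the maximum of $\|\Phi(\rho)\|$ over density matrices $\rho$.

\begin{corollary}\label{cor:quantum}
\begin{enumerate}[{\rm (a)}]
\item Let $\cS,\cT$ be tripartite pure states, and let one party of $\cS$ have dimension $l$. Then
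\begin{equation*}
0\le g(\cS)+g(\cT)-g(\cS\boxtimes\cT)\le\log\frac{(l+1)^2}{4l}.
\end{equation*}
\item Let $\Phi,\Psi$ be completely positive maps between matrix algebras. Let $l$ be the input
dimension, the output dimension, or the number of Kraus operators of $\Phi$. Then
\begin{equation*}
\nu_\infty(\Phi\otimes\Psi)\le\frac{(l+1)^2}{4l}\,\nu_\infty(\Phi)\,\nu_\infty(\Psi).
\end{equation*}
\end{enumerate}
Both constants are attained when $l$ is odd.
\end{corollary}
\begin{proof}
Part (a) restates $c_l\le\gamma$. For (b), note that $\nu_\infty(\Phi)$ is the maximum of
$\sum_t|\bu^*K_t\bv|^2$ over unit vectors $\bu,\bv$. This is the square of the spectral norm of the
tensor with slices $K_t$, whose three sides are the three numbers listed. The tensor of
$\Phi\otimes\Psi$ is the Kronecker product of the tensors of $\Phi$ and $\Psi$. For odd $l$,
multiples of $\cE_l$ give equality in (a) and (b).
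\end{proof}

For odd $l$ the operators $K_j=E_j/\sqrt\kappa$ define a trace preserving map, by Lemma
\ref{lem:ext}. When $l=3$ it is unitarily equivalent to the Werner--Holevo channel, and the constant
in (b) is $4/3$.

\subsection{Real tensors}\label{subsec:real}
The phases in Lemma \ref{lem:two-ineq} are essential. Consider real tensors with the spectral norm
over real vectors, as in \cite{FLi23}. Lemma \ref{lem:red} remains valid, and bounds the real
analogue of $c_l$ by the maximum of $\sum_js_j$, which is $\sqrt l$. This bound is attained. Let
$\Gamma_1,\ldots,\Gamma_l$ be anticommuting real symmetric involutions. Then
$\Gamma(\y)^2=\|\y\|^2I$ for real $\y$, so the real spectral norm of $\Gamma$ is one. Every
$\Gamma_j\otimes\Gamma_j$ fixes the vector $\sum_i\be_i\otimes\be_i$, and thus
$\|l^{-1/2}\sum_j\Gamma_j\otimes\Gamma_j\|=\sqrt l$. So for large $l$ the complex constant is
asymptotically one half of the real one.

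We leave open whether the lower bounds in \eqref{cleven} and \eqref{alphares} are the true values for
even $l\ge4$. By Lemma \ref{lem:two} they are the true values for $l=2$.

\end{document}
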